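# How many atomic environments can share the same descriptors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atom-centered density correlations are incomplete: there are pairs of noncongruent environments that agree on every cluster of up to seven neighbors. A pair, however, only shows that one bit of information is lost. We ask how many environments can share the same descriptors, and study this question for planar environments with $N$ neighbors, at unlimited radial and angular resolution. The number can be superpolynomial in $N$ for the bispectrum, but is always polynomially bounded for the trispectrum. Its maximum is $N^{1+o(1)}$ at correlation order five and $2^{(1+o(1))\log N/\log\log N}$ at orders six and seven, and it drops to one at order eight. The lower bounds are attained by identical atoms on a single ring. The upper bounds hold for arbitrary angles, distances and species. They identify the missing information as a short list of mirror choices, indexed by prime powers.

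## I. Introduction

Many machine-learning models describe the surroundings of an atom by invariant $\nu$-point correlations of the neighbor density, the best known being the power spectrum ($\nu=2$) and the bispectrum ($\nu=3$) [1]. Pozdnyakov *et al.* showed that neither determines the environment [2]. Domina and Ceriotti recently observed that, for neighbors on a ring, such degeneracies are the $Z^{(\nu)}$-relations of music theory [3,4]. By combining two cyclic modules and reflecting one of them, they obtained pairs that agree through $\nu=7$.

These works, like those on the reconstruction of cyclic patterns [5–7], ask whether a degenerate *pair* exists at a given order. Anyone who wants to recover a structure from its descriptors [8] faces a second question: how long is the list of candidates? For $\nu=2$ on a ring this is the counting version of the beltway problem. There, Lemke, Skiena and Smith found superpolynomially many solutions [9], and music theorists have tabulated small multiplets [10]. We know of no comparable study at higher order, and the published examples for $\nu\ge4$ are pairs.

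We show that the list can be arbitrarily long at every order up to seven, and we determine its maximal growth rate for planar environments at orders five, six and seven. The main text describes the mechanisms, and the supplementary material contains the proofs, none of which uses a computer.

## II. Degeneracy classes

An environment is a finite set of distinct neighbor vectors, each carrying a species label. Every species has its own density channel, and all atoms have unit weight. Following Ref. [3], a $\nu$-card is a selection of $\nu$ neighbors up to $O(3)$, and the deck $D_\nu$ is the multiset of all $\nu$-cards. The decks $D_1,\dots,D_\nu$ are equivalent to the untruncated correlations through order $\nu$.

We call *degeneracy class* at order $\nu$ the set of all environments, up to congruence, that share these decks. An environment is *planar* if its neighbors lie in a plane through the center. This property is visible in $D_3$, so for $\nu\ge3$ a class with one planar member has only planar members. For such a class it makes no difference whether $O(3)$ or $SO(3)$ is used.

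Let $M_\nu(N)$ be the size of the largest class of planar environments with at most $N$ neighbors. Then $\log_2M_\nu(N)$ is the number of bits the descriptors can lose. Table I states our results, with
$$
L=\frac{\log N}{\log\log N}.
$$

**TABLE I.** Bounds on $M_\nu(N)$, valid for all sufficiently large $N$. The constant $c>0$ is absolute.

| order $\nu$ | lower bound | upper bound |
|---|---|---|
| 3 | $\exp\big(N^{c/\log\log N}\big)$ | only for odd polygons (Sec. III B) |
| 4 | $N^{1.03}$ | $N^{8+o(1)}$ |
| 5 | $N^{1-o(1)}$ | $N^{1+o(1)}$ |
| 6, 7 | $2^{(1-o(1))L}$ | $2^{(1+o(1))L}$ |
| $\ge8$ | 1 | 1 |

We call *ring* the set of neighbors of one species at one distance. It is enough to consider azimuths that are multiples of $2\pi/n$, where $n$ may be arbitrarily large compared with $N$ (Sec. S3). Ring $c$ is then described by an occupancy $a_c:\mathbb Z_n\to\{0,1\}$, with Fourier coefficients
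$$
\widehat a_c(m)=\sum_{s\in\mathbb Z_n}a_c(s)\,e^{-2\pi \mathrm i ms/n}.
$$
The calculation given for one ring in Ref. [3] applies unchanged to several. Two environments have the same decks through order $\nu$ exactly when they have the same invariants
$$
\operatorname{Re}\prod_{j=1}^{\nu'}\widehat a_{c_j}(m_j),\qquad \sum_j m_j=0,\quad \nu'\le\nu. \tag{1}
$$

## III. Large classes from masked rings

### A. Masks double the order

It is easy to design many arrangements of $K$ patterns such that any few of the patterns look the same in every arrangement. Hiding the differences from a high-order card is harder, because a card can inspect one pattern with each of its atoms.

We therefore make each inspection cost two atoms. Using the Chinese remainder theorem, as in Ref. [3], we give the ring additional cyclic coordinates and multiply each pattern by a *mask* that averages to zero along some of them. The masks are chosen so that each depends on a coordinate not used by any six given others. A card that touches a pattern only once then averages it away. This gives the following rule, proved in Sec. S1.

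> If any $k\le3$ of the patterns form congruent configurations in all the arrangements, then the masked rings have identical decks through order $2k+1$. Noncongruent arrangements give noncongruent rings.

Set systems with the required property are the superimposed codes of information theory [11,12]. They need only $O(\log K)$ coordinates, so the masks add little to the size of the ring.

### B. Choosing the patterns

For $k=1$ the patterns can be moved independently. Exponentially many arrangements then share a bispectrum, and only the masks limit the size of the class. The resulting growth is optimal, up to the value of $c$, among single rings on polygons with an odd number of sites. With at most $n$ sites, the largest such bispectrum class has size $\exp\big(n^{\Theta(1/\log\log n)}\big)$ (Secs. S2 and S5).

For $k=2$ we use regular polygons with $1,2,4,8,\dots$ vertices, each turned by a quarter of its own period to the left or to the right. Any two of them are congruent whatever the choices. Each doubling of the ring hides one more bit, which gives $N^{1-o(1)}$ environments at order five.

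For $k=3$ we assign two patterns to each odd prime $\ell$, and shift one to the left or right of the other modulo $\ell$. Comparing two of these choices takes four patterns. Each prime factor of the ring hides one bit, which gives $2^{(1-o(1))L}$ environments at order seven.

A sparser variant of the second construction, based on the primes 2, 3 and 5, gives the exponent $1.03$ at order four. Orders four and five therefore have different exponents, whereas orders six and seven do not.

## IV. What the descriptors forget

### A. One mirror choice per prime power

Fix a frequency $h$, and regard the *pair products*
$$
z=\widehat a_c(m+h)\,\overline{\widehat a_{c'}(m)} \tag{2}
$$
as vectors in the plane. Their scalar products $\operatorname{Re}(z\bar z')$ are invariants of order four. The trispectrum thus fixes all these vectors up to a common rotation or reflection, and leaves at most one sign $\varepsilon_h$ that says which of the two occurs.

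We show in Sec. S3 that the signs at $h=0$ and at frequencies of prime-power order identify an environment within its class. This step builds on the Galois argument of Grünbaum and Moore [5]. When all signs are positive, it reduces to the statement that the directed four-deck determines a binary pattern, which they proved for $\widehat a(1)\neq0$ and suggested in general. We use it as a tool for counting and include a full proof.

### B. Higher orders tie the signs together

The number of prime powers involved is not bounded in terms of $N$, so the main task is to show that few of the signs are independent (Sec. S4).

- At order four, each sign comes with a list of $O(\log N)$ exceptions, and two signs agree unless one is on the list of the other. Only $O(\log N)$ independent signs remain.
- At order five, all but $O(L)$ independent signs belong to frequencies at which the density vanishes. Each such frequency contributes a prime factor to the number of atoms in a ring, so there are at most $\log_2N$ of them.
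- At order six, all powers of a prime share one sign. All odd primes that do not divide a certain integer $m_0\le N$ also share one sign.
- At order eight all signs agree, and only the global reflection is left.

At orders five and six, these counts match the constructions of Sec. III.

### C. Beyond the plane

Adding two polar atoms, as in Ref. [3], turns our constructions into nonplanar environments with identical $SO(3)$ correlations. The upper bounds also extend to a broad set of three-dimensional environments. If some neighbor is the only one of its species at its distance, then the class at order $\nu+1$ has at most $M_\nu(N)$ members.

Large classes also require many coincidences. In any environment, if some noncollinear pair of neighbors can be placed onto the environment by only $f$ orthogonal transformations, then the trispectrum class has at most $2^f$ members. Both statements are proved in Sec. S5.

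## V. Conclusions

Degenerate planar pairs exist at every order from two to seven, so their existence alone does not separate these orders. Counting the members of a class does. In the worst case, the bispectrum loses more bits than any power of $\log N$. Orders four and five lose $\Theta(\log N)$ bits, and orders six and seven lose $(1+o(1))\log N/\log\log N$. The rings that attain these bounds are much too large to be chemically plausible. Read as pitch-class sets, they give arbitrarily large families of mutually $Z^{(7)}$-related chords.

We have not determined the exponent at order four, the growth at order three beyond odd polygons, or the maximum over all three-dimensional environments.

---

# Supplementary Material

## S1. Masked rings

**Masks.** Let $K$ be large and $r=\lfloor140\log K\rfloor+1$. There are sets $A_1,\dots,A_K\subset\{1,\dots,r\}$, none of which is contained in the union of six others. To see this, put each element in each set independently with probability $1/7$. An element lies in a given set and outside six given others with probability $(1/7)(6/7)^6>1/20$. The probability of failure is therefore at most $K^7e^{-r/20}<1$.

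Let $p_1,\dots,p_r$ be the first $r$ primes larger than 5, and $Y=\prod_i\mathbb Z_{p_i}$. Then
$$
\log|Y|=O(\log K\log\log K). \tag{S1}
$$
On each $\mathbb Z_{p_i}$, let $\gamma$ equal $1$ at $\pm1$, equal $-1$ at $\pm2$, and vanish elsewhere. Define
$$
g_j(y)=\prod_{i\in A_j}\gamma(y_i),
$$
and let $g_j^-$ be the indicator of $g_j=-1$. Both functions are even, and $g_j$ sums to zero along every coordinate in $A_j$.

**The ring.** Choose a prime $p_0\in(2K,4K]$, which for large $K$ differs from all the $p_i$, and an integer $q$ coprime to $p_0,\dots,p_r$. Fix *backgrounds* $\beta_1,\dots,\beta_K\subset\mathbb Z_q$. Unless stated otherwise, $\beta_j=\mathbb Z_q$. An *arrangement* is a list of nonempty proper subsets $\varphi_j\subset\beta_j$, which we call patterns. We identify sets with their indicators. Two lists of sets are congruent if a single map $x\mapsto\pm x+x_0$ takes one list to the other.

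Write the sites of $\mathbb Z_n$, with $n=p_0q|Y|$, as $(\eta,x,y)\in\mathbb Z_{p_0}\times\mathbb Z_q\times Y$. Set
$$
a(\pm j,x,y)=\beta_j(x)\,g_j^-(y)+\varphi_j(x)\,g_j(y),\qquad j=1,\dots,K, \tag{S2}
$$
and $a=0$ for the other values of $\eta$. According to whether $g_j$ is $1$, $-1$ or $0$, the right-hand side equals $\varphi_j$, $\beta_j-\varphi_j$ or $0$. It therefore describes a single ring of identical atoms, with at most $2K|Y|\max_j|\beta_j|$ neighbors.

**Equality of the decks.** For offsets $s_i=(\eta_i,x_i,y_i)$, $i=1,\dots,\nu'$, with $\nu'\le7$, consider the reflection-symmetrized count
$$
\sum_{s\in\mathbb Z_n}\Big[\prod_i a(s+s_i)+\prod_i a(s-s_i)\Big].
$$
These counts determine the decks. In the first product, fix the coordinate $\eta$ of $s$. This assigns a pattern index $j_i$ to each factor, or makes the product vanish. The second product receives the same indices at $-\eta$.

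Expand both products using Eq. (S2), and let $J$ be the set of factors that contribute $\varphi_jg_j$. The sum over $y$ gives a weight $W$ that does not depend on the arrangement. It is the same for the two products, because the masks are even. The count is therefore a sum of terms
$$
W\,\big[C(\boldsymbol x)+C(-\boldsymbol x)\big],\qquad
C(\boldsymbol x)=\sum_{x}\prod_{i\in J}\varphi_{j_i}(x+x_i)\prod_{i\notin J}\beta_{j_i}(x+x_i). \tag{S3}
$$
The bracket depends only on the congruence class of the list of patterns and backgrounds that appear in it.

Suppose that an index $j_i$ with $i\in J$ occurs only once among the $\nu'$ factors. Then $A_{j_i}$ contains a coordinate on which no other factor depends, and summing over it gives $W=0$. In a nonzero term, every pattern that appears thus accounts for at least two factors.

For $\nu'\le2k+1$, at most $k$ patterns appear. With full backgrounds, this proves the first part of the rule in Sec. III A. For $\nu'\le4$ and general backgrounds, there are two possibilities. Either at most one pattern appears, or two patterns appear with no backgrounds other than their own.

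**Noncongruence.** A congruence between two masked rings has the form $s\mapsto\pm s+s_0$. A nonempty proper subset of a cyclic group of prime order is invariant under no nonzero shift. Applied to the symmetric set $\{\pm1,\dots,\pm K\}$ of occupied values of $\eta$, this shows that the $\eta$ coordinate of $s_0$ is zero.

For $i\in A_j$, the occupied sites with $\eta=\pm j$ project onto $\{\pm1,\pm2\}\subset\mathbb Z_{p_i}$. Hence this coordinate of $s_0$ is also zero, and the congruence preserves every mask. Restricting Eq. (S2) to $g_j=1$ shows that the two arrangements are congruent.

## S2. The lower bounds of Table I

In each case, we choose the largest member of the family that is guaranteed to have at most $N$ neighbors.

**Order three.** Take $q=3$, and let each $\varphi_j$ be an arbitrary single point. The rule applies with $k=1$, and there are at least $3^K/6$ noncongruent arrangements. The number $n$ of sites is odd, and $\log n=O(\log K\log\log K)$ by Eq. (S1). We can therefore take $K\ge N^{c/\log\log N}$.

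**Order five.** Take $q=2^{K+1}$ and, for arbitrary signs $\kappa_j=\pm1$,
$$
\varphi_j=\{x:\ x\equiv\kappa_j2^{j-1}\pmod{2^{j+1}}\}.
$$
For $i<j$, translation by $2^j$ reverses $\kappa_j$ and fixes $\varphi_i$, while $x\mapsto-x$ reverses both signs. The rule therefore applies with $k=2$.

A congruence between two arrangements must send the single point $\varphi_K$ to $\pm2^{K-1}$, which leaves four possible maps. There are thus at least $2^{K-2}$ noncongruent rings, each with at most $2^{K+o(K)}$ neighbors.

**Orders six and seven.** Let $K=2K'$. Let $\ell_1,\dots,\ell_{K'}$ be the smallest odd primes different from $p_0,\dots,p_r$, and $q=\prod_i\ell_i$. For each $i$ take the two patterns
$$
\{x\equiv0\pmod{\ell_i}\},\qquad\{x\equiv\kappa_i\pmod{\ell_i}\}.
$$
Among any three patterns, at most one prime occurs twice. A global reflection, if needed, matches the two patterns of that prime. Independent translations modulo the other primes match the rest. The rule therefore applies with $k=3$.

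A congruence between two arrangements preserves every set $\{x\equiv0\pmod{\ell_i}\}$, so it is $x\mapsto\pm x$. This leaves $2^{K'-1}$ noncongruent rings. The prime number theorem gives $\log n=(1+o(1))K'\log K'$, so we can take $K'=(1-o(1))L$.

**Order four.** View $\mathbb Z_q$ as a subgroup of $\mathbb R/\mathbb Z$, and let $C_D$ be the subgroup of order $D$. For a large $Q$ and $p\in\{2,3,5\}$, put $K_p=\lfloor\log_pQ\rfloor$, and take $q=2^{K_2+1}3^{K_3}5^{K_5}$. Let $p^+$ be the successor of $p$ in the cycle $2\to3\to5\to2$. For $0\le j<K_p$ define
$$
D=p^j(p^+)^{K_{p^+}},\qquad
\varphi_{p,j}=C_D+\kappa_{p,j}\,t_{p,j},\qquad
\beta_{p,j}=C_D+\mathbb Z\,t_{p,j},
$$
where $t_{p,j}=p^{-j-1}$ for odd $p$, and $t_{2,j}=2^{-j-2}$.

The map $x\mapsto-x$ reverses every sign and fixes every background. This settles the terms of Eq. (S3) with one pattern.

For terms with two patterns, note that translation by $\pm2t_{p,j}$ has order $p^{j+1}$, reverses $\kappa_{p,j}$ and fixes $\beta_{p,j}$. It also fixes every pattern and background whose $D$ is divisible by $p^{j+1}$. Of any two patterns, one has a $D$ divisible by the $p^{j+1}$ of the other. All four choices of their signs are therefore congruent, backgrounds included, and the decks agree through order four.

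If a translation takes one arrangement to another, the pattern $(p,0)$ forces its $p$-component to have order dividing $p$. Including reflections, there are at most 60 such maps. Every background has at most $2Q^2$ points. We obtain at least $2^{K_2+K_3+K_5}/60$ noncongruent rings with at most $Q^{2+o(1)}$ neighbors. The exponent is
$$
\tfrac12\,(1+\log_32+\log_52)>1.03.
$$

## S3. The signs determine the environment

**Reduction to a polygon.** It suffices to bound the size of every finite subset of a class. The azimuths of its members generate a subgroup of $\mathbb R/\mathbb Z$ isomorphic to $\mathbb Z_{n_0}\times\mathbb Z^d$. Map this group into $\mathbb Q/\mathbb Z$ by keeping the torsion and sending the free generators to the reciprocals of distinct large primes.

If the primes are large enough, the map is injective on the finite set of azimuth differences. Two labelled planar configurations are congruent exactly when their atoms can be matched so that these differences agree up to one overall sign. The map therefore preserves both congruence and noncongruence, for cards and for whole environments. We may thus assume that all members live on a common $\mathbb Z_n$.

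**Support and levels.** Let $S$ be the set of frequencies $m$ at which some $\widehat a_c(m)$ is nonzero. The moduli $|\widehat a_c(m)|$, and hence $S$, are common to the class. For a unit $t$ of $\mathbb Z_n$, the Galois automorphism $\sigma_t:e^{2\pi \mathrm i/n}\mapsto e^{2\pi \mathrm it/n}$ satisfies
$$
\sigma_t\,\widehat a_c(m)=\widehat a_c(tm).
$$
A nonzero coefficient therefore stays nonzero when its frequency is multiplied by a unit.

Decompose $\mathbb Z_n=\bigoplus_p\mathbb Z_{p^{e_p}}$. For $0\le j<e_p$, the *level* $(p,j)$ consists of the frequencies whose $p$-component has valuation exactly $j$ and whose other components vanish. The elements of a level are unit multiples of each other. Adding an element of $\mathbb Z_{p^{e_p}}$ to a frequency will be called a *$p$-move*.

**Signs.** Assume $\nu\ge4$ and fix a reference member of the class. For any member $b$ and any $h$, the pair products (2) of $b$ and of the reference have the same Gram matrix. They are therefore related by an orthogonal map $T_h$ of $\mathbb C=\mathbb R^2$.

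We call $h$ *active* if its pair products span $\mathbb R^2$. In that case $T_h$ is unique, and we set $\varepsilon_h(b)=\det T_h$. Otherwise, $T_h$ can be chosen to be a rotation.

For active $h$, each product $z\bar z'$ is unchanged if $\varepsilon_h=1$ and conjugated if $\varepsilon_h=-1$. Since $\sigma_t$ commutes with conjugation, $th$ is also active and $\varepsilon_{th}=\varepsilon_h$. In particular, each active level has a well-defined sign.

We now prove that *two members $a$ and $b$ whose signs agree on every active level, and at $h=0$ if it is active, differ by a rotation.*

**The ratio of the coefficients.** For $h=0$ or $h$ in a level, the pair products of $b$ are those of $a$ times a common phase $\lambda_h$. Taking $m=0$ shows that $\lambda_0=1$. Hence
$$
\widehat b_c(m)=u(m)\,\widehat a_c(m)\qquad(m\in S),
$$
with a phase $u(m)$ that does not depend on $c$. It satisfies $u(tm)=\sigma_tu(m)$, and
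$$
u(m+\delta)=\lambda_\delta\,u(m) \tag{S4}
$$
for every $p$-move within $S$.

Let $G=\bigoplus_pG_p$ be the subgroup generated by $S$. Every character of a subgroup of $\mathbb Z_n$ has the form $m\mapsto e^{2\pi \mathrm im\tau/n}$. By rotating $b$, we may therefore multiply $u$ by an extension of any such character.

Each $G_p$ is generated by the $p$-component of some $m\in S$. For $\delta,\delta'\in6G_p$, there is an $x$ such that $x$, $x+\delta$ and $x+\delta+\delta'$ are all unit multiples of $m$. For $p=2,3$, take $x=m$. For $p\ge5$, choose the $p$-component of $x$ outside three residue classes of $G_p/pG_p$.

Equation (S4) then shows that $\delta\mapsto\lambda_\delta$ is a character of $6G_p$. After a rotation of $b$, we have
$$
\lambda_\delta=1\quad\text{for all }p\text{ and all }\delta\in6G_p. \tag{S5}
$$
Now pass from $m\in S$ to $tm$ by changing one component at a time. Every step stays in $S$ and lies in $6G_p$, except for the step at $p=3$ when $m\notin3G$ and $t\equiv2\pmod3$. For $m\in3G$, the number $u(m)$ is thus fixed by all $\sigma_t$, and equals $\pm1$. For the other $m\in S$ it lies in $\mathbb Q(\varrho)$, where $\varrho=e^{2\pi \mathrm i/3}$.

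**An integrality property.** Suppose that $\chi:S\to\mathbb Z$ is unchanged by $p$-moves within $S$. Then the function with Fourier transform $\chi\,\widehat a_c$ is *$p$-integral*, meaning that its values are algebraic integers divided by an integer prime to $p$.

Indeed, extend $\chi$ to an integer function on $\mathbb Z_n$ that does not depend on the $p$-component. In the inverse transform of $\chi$, the sum over that component gives either zero or $p^{e_p}$, which cancels the $p$-part of the prefactor $1/n$. Convolution with $a_c$ preserves $p$-integrality.

**The prime three.** Suppose that $G_3\ne0$. Let $g$ generate $G_3$, and put $S_1=S\cap(g+3G)$. Every $m\in S_1$ can be multiplied by a unit $t\equiv1\pmod 3$, without changing $u(m)$, so that its 3-component becomes $g$. Reversing the sign of this component conjugates $u(m)$, so $\lambda_{-2g}=u(m)^{-2}$. Hence $u=\pm w$ on $S_1$, for a single $w\in\mathbb Q(\varrho)$ with $w\bar w=1$.

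Choose $\tau$ such that $e^{2\pi \mathrm im\tau/n}$ equals 1 on $3G$ and $\varrho$ at $g$. The part of $b_c$ with frequencies in $S_1$ is
$$
\tfrac13\big[b_c(s)+\varrho^{-1}b_c(s+\tau)+\varrho^{-2}b_c(s+2\tau)\big]. \tag{S6}
$$
Because $b_c$ is binary, the bracket is either zero or a sixth root of unity. It is nonzero for some $c$ and $s$.

For $p\ge5$ we have $6G_p=G_p$, so the integrality property applies to the function $\chi$ that equals $u/w$ on $S_1$ and zero elsewhere. Expression (S6) is then $w$ times a $p$-integral number, and so $1/w$ is $p$-integral. For $p=2,3$, there is only one prime of $\mathbb Q(\varrho)$ above $p$, and $w\bar w=1$ forces $w$ to have valuation zero there.

Thus $1/w\in\mathbb Z[\varrho]$, and $w$ is a sixth root of unity. Rotating $b$ by a multiple of $\tau$ preserves Eq. (S5) and makes $u=\pm1$ on all of $S$.

**The prime two.** If $\lambda_\delta$ is defined for the generators $\delta$ of $G_2$, it now equals $\pm1$, with the same value for all generators by Galois invariance. If the value is $-1$, multiply $u$ by the character of order two of $G$. Then $u$ is unchanged by all 2-moves within $S$.

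The integrality property, with $\chi=(1-u)/2$, shows that $(a_c-b_c)/2$ is 2-integral. Its values lie in $\{0,\pm\frac12\}$, so $a_c=b_c$ for every $c$. This completes the proof.

## S4. Counting the independent signs

We say that two active frequencies are *tied* if their signs agree for every member of the class. Let $B$ be the number of mutually untied signs among $h=0$ and the active levels. By Sec. S3, the class has at most $2^B$ members.

We write $\omega(x)$ for the number of distinct prime factors of $x$, and use the standard bound $\omega(x)\le(1+o(1))\log x/\log\log x$ [13].

**First criterion.** *Let $h$ and $h'$ be active. If there is a nonzero product $R$ of $k$ Fourier coefficients with total frequency $-h-h'$, and $\nu\ge4+k$, then $h$ and $h'$ are tied.*

For pair products $z$ at $h$ and $z'$ at $h'$, the number $\operatorname{Re}(zz'R)$ is an invariant of order $4+k$. Let $R_b$ be the value of $R$ for the member $b$. Since both families of pair products span $\mathbb R^2$,
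$$
\operatorname{Re}\big[(T_hz)(T_{h'}z')R_b\big]=\operatorname{Re}(zz'R)\qquad\text{for all }z,z'\in\mathbb C .
$$
The real bilinear form on the right has determinant $-|R|^2$. The one on the left has determinant $-\varepsilon_h\varepsilon_{h'}|R_b|^2$. Hence $\varepsilon_h\varepsilon_{h'}=1$.

**Small witnesses.** For each active level, choose a representative $\delta$. There are two noncollinear pair products at $\delta$ whose frequencies $m=x$ and $m=y$ are integers between 1 and $2N^2$.

To see this, note that for fixed rings a pair product $z(m)$ is a combination of at most $N^2$ exponentials in $m$. For any $\xi\in\mathbb C$, the function $\operatorname{Im}[\xi z(m)]$ is then a combination of at most $2N^2$ exponentials. If it vanishes at $2N^2$ consecutive integers, it vanishes identically, by the Vandermonde determinant. So if the pair products in this range all lay on one line, $\delta$ would be inactive.

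We call $x$ and $y$ the *witnesses* of the level. We say that a level of the prime $p$ *blocks* the level $(p',j)$ if
$$
p'\mid6pxy\qquad\text{and}\qquad j\le\max\{v_{p'}(x),v_{p'}(y)\},
$$
where $v_{p'}$ is the $p'$-adic valuation. The blocked levels belong to $\omega(6pxy)=O(L)$ primes. Their number is at most
$$
\log_2(xy)+\omega(6pxy)\le4\log_2N+O(L). \tag{S7}
$$

**Second criterion.** *For $\nu\ge4$, two active levels are tied unless one blocks the other.*

Let the levels belong to the primes $p$ and $p'$, with representatives $\delta,\delta'$ and witnesses $x,y$ and $x',y'$. We first arrange that $x-\delta'$ and $y-\delta'$ are unit multiples of $x$ and $y$. This is automatic if the valuation of $\delta'$ exceeds those of $x$ and $y$.

Otherwise, since the level of $\delta'$ is not blocked, we have $p'\nmid6pxy$, and $\delta'$ has valuation zero. As $p'\ge5$, we can multiply $\delta'$, $x'$ and $y'$ by a unit so that $\delta'\not\equiv x,y\pmod{p'}$. This unit can be taken to change only the $p'$-components, and $p'\ne p$. We can therefore arrange independently that $x'-\delta$ and $y'-\delta$ are unit multiples of $x'$ and $y'$.

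The witnesses of $\delta$ give a non-real number
$$
\alpha=\widehat a_{c_1}(x+\delta)\,\overline{\widehat a_{c_2}(x)}\ \overline{\widehat a_{c_3}(y+\delta)}\,\widehat a_{c_4}(y).
$$
Consider also
$$
\alpha'=\widehat a_{c_2}(x)\,\overline{\widehat a_{c_2}(x-\delta')}\ \overline{\widehat a_{c_4}(y)}\,\widehat a_{c_4}(y-\delta'),
$$
which is nonzero by the choice just made. The numbers $\alpha$ and $\alpha'$ have the form $z\bar z'$ at $\delta$ and at $\delta'$, respectively. Their product has the same form at $\delta+\delta'$, up to a positive factor common to the class.

If $\alpha'$ is not real, then $\operatorname{Re}(\alpha\alpha')\ne\operatorname{Re}(\alpha\overline{\alpha'})$. No member can then conjugate just one of the two numbers, so $\delta$ and $\delta'$ are tied. If $\alpha'$ is real, then $\alpha\alpha'$ is not real, so $\delta+\delta'$ is active and tied to $\delta$.

Exchanging the roles of the levels shows that $\delta'$ is tied either to $\delta$ or to $\delta+\delta'$. In every case, $\delta$ and $\delta'$ are tied.

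It follows that a set of mutually untied levels, each blocking at most $\Lambda$ of the others, has at most $2\Lambda+1$ elements. Indeed, if it has $k$ elements, counting pairs gives $k(k-1)/2\le k\Lambda$.

**Order four.** Equation (S7) gives $B\le8\log_2N+O(L)$. Therefore $M_4(N)\le N^{8+o(1)}$.

**Order five.** First consider the levels outside $S$. For any ring $c$, each of them gives a different cyclotomic factor $\Phi_{p^k}$ of the integer polynomial $\sum_sa_c(s)z^s$. We evaluate at $z=1$, as in the tiling criterion of Coven and Meyerowitz [14]. Since $\Phi_{p^k}(1)=p$, the product of the corresponding primes divides the number of atoms in the ring. There are thus at most $\log_2N$ such levels.

Next, let $\delta$ and $\delta'$ lie in different active levels inside $S$ that belong to the same prime. Their sum lies in the level of smaller valuation, and hence in $S$. They are tied by the first criterion with $k=1$.

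Mutually untied levels inside $S$ therefore belong to distinct primes. Each blocks $O(L)$ of the others, so there are $O(L)$ of them. Altogether $B\le\log_2N+O(L)$, and $M_5(N)\le N^{1+o(1)}$.

**Orders six and seven.** Every active level lies in $S-S$. The sum of representatives of two different levels of one prime lies in one of those levels. By the first criterion with $k=2$, all active levels of the same prime are tied.

By the Vandermonde argument, $S$ contains an integer $m_0$ with $1\le m_0\le N$. Let $\delta$ and $\delta'$ lie in active levels of distinct primes $p,p'\nmid2m_0$. Choose a unit multiple $x$ of $m_0$ with $x\not\equiv-\delta\pmod p$ and $x\not\equiv-\delta'\pmod{p'}$. Then $x+\delta+\delta'$ is also a unit multiple of $m_0$. Hence $\delta+\delta'\in S-S$, and the two levels are tied.

Including the sign at $h=0$, we obtain $B\le\omega(2m_0)+2$, and
$$
M_7(N)\le M_6(N)\le8\max_{m_0\le N}2^{\omega(m_0)}=2^{(1+o(1))L}.
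$$

**Order eight.** For any active $h$ and $h'$, take $R=\bar z\bar z'$, with $z$ and $z'$ nonzero pair products at $h$ and $h'$. The first criterion with $k=4$ ties all the signs. Reflecting a member reverses all of them, so we may assume that they are positive. By Sec. S3, the member is then a rotation of the reference, and $M_8(N)=1$.

## S5. Odd polygons and nonplanar environments

**The bispectrum on odd polygons.** Let $a$ be a single ring on $\mathbb Z_n$, with $n$ odd. The deck $D_2$ forces every member of its class onto a regular $n$-gon. For $m\in S$, the product $\widehat a(m)^2\,\widehat a(-2m)$ is nonzero, and the bispectrum fixes it up to conjugation.

If two members give it the same value, the ratio $u$ of their coefficients at $m$ satisfies $\sigma_2u=u^2$. Since $\sigma_2$ has finite order, $u$ is one of the $2n$ roots of unity in $\mathbb Q(e^{2\pi \mathrm i/n})$. The coefficient $\widehat a(m)$ therefore takes at most $4n$ values on the class.

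This coefficient determines those at all unit multiples of $m$. The class thus has at most $(4n)^{d(n)}$ members, where $d(n)=n^{O(1/\log\log n)}$ is the number of divisors of $n$ [13]. Together with the first family of Sec. S2, this proves the statement in Sec. III B.

**A distinguished neighbor.** Suppose that one neighbor is the only one of its species at its distance. Every member of the class has such a neighbor, which we place on the positive $z$ axis. The deck $D_2$ fixes the other atoms on this axis.

Group the remaining atoms by species, distance and latitude, and regard the azimuths in each group as one ring of a planar environment. The cards of at most $\nu+1$ atoms that contain the distinguished neighbor give the decks of this planar environment through order $\nu$. Congruent planar environments come from congruent three-dimensional ones. The class at order $\nu+1$ therefore has at most $M_\nu(N)$ members.

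**A rare pair.** Let $\boldsymbol r,\boldsymbol r'$ be noncollinear neighbors in an environment $X$. Let $g_1,\dots,g_f\in O(3)$ be the transformations that send them to neighbors of the same respective species. Write $\psi_i$ for the indicator of $g_i^{-1}X$, as a function on labelled points.

The matrix element $\sum_i\psi_i(\boldsymbol s)\psi_i(\boldsymbol s')$ counts the placements of $\{\boldsymbol r,\boldsymbol r',\boldsymbol s,\boldsymbol s'\}$ onto $X$, so it is fixed by the decks through order four. The range of this matrix is the span of the $\psi_i$, which is therefore common to the class. Every member has a congruent copy whose indicator lies in this space. A space of dimension at most $f$ contains at most $2^f$ binary vectors, which proves the bound.
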